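# Lipschitz Quotients of Subsets of $\ell_p$ and the Lyusternik Property of Nonsmooth Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz equality constraint $H(x)=w$, $x\in Q$, satisfies the Lyusternik estimate globally precisely when $H$ is a Lipschitz quotient map. We study which Banach spaces $W$ can be the range of such a map when $Q$ is an arbitrary closed subset of $\ell_p$. For $2\le p<\infty$, Mendel and Naor showed that $W$ must admit a $p$-uniformly convex norm. We prove the converse up to an arbitrarily small loss in the exponent: every separable $q$-uniformly convex space occurs whenever $q<p<\infty$. In particular, a separable Banach space is superreflexive if and only if it occurs for some $1<p<\infty$. We also prove that $L_r$, for $1<r<2$, is a Lipschitz quotient of a closed subset of a Hilbert space. It follows that, for $1<p<\infty$ and $1\le r<\infty$, the space $L_r$ is a Lipschitz quotient of a subset of $L_p$ if and only if $1<r\le\max\{p,2\}$. For $\dim W\ge2$, the lower Dini derivatives of the solution maps that we construct never contain a convex process with full domain.

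*Mathematics Subject Classification.* 46B80, 49J53, 46B20, 90C48.

*Key words.* Lyusternik theorem, metric regularity, Lipschitz quotient, uniform convexity, lower Dini derivative, equality constraints.

## 1. Introduction

Let $X$ and $W$ be real Banach spaces, let $Q\subset X$ be nonempty and closed, and let $H:Q\to W$ be Lipschitz. For $w\in W$, consider the constraint system

$$x\in Q,\qquad H(x)=w. \tag{$S_w$}$$

We are interested in systems for which there is a constant $L$ such that

$$\operatorname{dist}\big(x,H^{-1}(w)\big)\le L\,\|H(x)-w\|\qquad\text{for all } x\in Q,\ w\in W. \tag{1}$$

The local form of (1) is the conclusion of the Lyusternik theorem, and it is the usual means of handling equality constraints in the Dubovitskii-Milyutin approach (see [5]). If $Q=X$ and $H$ is continuously differentiable, the local estimate is equivalent to the surjectivity of the derivative. The space $W$ is then a linear quotient of $X$.

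Khan and Tammer [9] extended the generalized Dubovitskii-Milyutin approach to problems with an abstract constraint $x\in Q$ and several nonsmooth equality constraints. Their multiplier rule uses convex lower Dini derivatives of the objective and of the inequality constraints, but no derivatives of the equality constraints. They proposed to bring these in through variants of the Lyusternik theorem [9, Remark 3.8]. This raises a prior question. When $Q$ is arbitrary, how much linear structure does the Lyusternik estimate carry? In particular, which spaces $W$ can occur in (1)?

Lipschitz maps satisfying (1) are known as Lipschitz quotient maps [4, 6]. For $Q=X$, Bates, Johnson, Lindenstrauss, Preiss and Schechtman [4] found that much of the linear picture persists. A Banach space that is a Lipschitz quotient of $L_p$, $1<p<\infty$, is isomorphic to a linear quotient of $L_p$. In particular, a Banach space that is a Lipschitz quotient of a Hilbert space is isomorphic to a Hilbert space. For arbitrary $Q$, Mendel and Naor [14] proved that $W$ inherits $p$-uniform convexity from $X$. They deduced that $L_r$ is not a Lipschitz quotient of a subset of $L_p$ if $2\le p<r$. To our knowledge, no converse to their theorem has been available.

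We show that uniform convexity is very nearly the only restriction.

* Every separable $q$-uniformly convex space is a Lipschitz quotient of a closed subset of $\ell_p$ for every finite $p>q$ (Theorem 3.1). In general, no exponent $p\in[2,q)$ will do.
* For $1<r<2$, the space $L_r$ is a Lipschitz quotient of a closed subset of $\ell_2$ (Theorem 4.1).

Thus neither Hilbert space structure nor Rademacher type passes to Lipschitz quotients of subsets. The second result also completes the answer for all pairs $(L_p,L_r)$ with $1<p<\infty$ and $1\le r<\infty$ (Corollary 4.4). For the question arising from [9], we obtain systems that satisfy (1) everywhere and have no surjective convex linearization, in the lower Dini sense, anywhere (Corollary 4.5). In $\ell_p$ with $p>2$, two scalar equations suffice for this. We do not settle the case $p=q$ for general $W$.

Section 2 fixes the notation and reduces the problem to the encoding of paths. Section 3 treats general uniformly convex spaces. Section 4 treats subsets of a Hilbert space and derives the consequences. Section 5 states what remains open.

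## 2. Preliminaries

Throughout, $L_r:=L_r[0,1]$.

**Definition 2.1.** Let $W$ be a Banach space.

(a) The space $W$ is a *Lipschitz quotient* of a nonempty set $Q\subset X$ if there is a Lipschitz map $H:Q\to W$ satisfying (1). Such a map is a *Lipschitz quotient map*.

(b) For $2\le q<\infty$, the space $W$ is *$q$-uniformly convex* if, for some equivalent norm and some $\kappa>0$,

$$\Big\|\frac{u+v}{2}\Big\|^q+\kappa\Big\|\frac{u-v}{2}\Big\|^q\le\frac{\|u\|^q+\|v\|^q}{2}\qquad\text{for all }u,v\in W. \tag{2}$$

**Remark 2.2.** By Pisier's theorem [16], $W$ is superreflexive if and only if it is $q$-uniformly convex for some $q$. For $1\le r<\infty$, the space $L_r$ is $q$-uniformly convex exactly when $r>1$ and $q\ge\max\{r,2\}$. For $1<r\le2$, its usual norm satisfies (2) with $q=2$ (see [3]). We always equip a $q$-uniformly convex space with a norm satisfying (2).

**Theorem 2.3.** [14, Theorems 1.3 and 1.4] *If $X$ is $p$-uniformly convex and a Banach space $W$ is a Lipschitz quotient of a subset of $X$, then $W$ is $p$-uniformly convex.*

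For a set-valued map $S:W\rightrightarrows X$ and $x\in S(w)$, the lower Dini derivative of Penot [15] is defined by

$$x'\in D_lS(w,x)(u)\iff \lim_{t\downarrow0,\ u'\to u}t^{-1}\operatorname{dist}\big(x+tx',S(w+tu')\big)=0 .$$

We shall apply it to the solution map $S=H^{-1}$, which is Lipschitz for the Hausdorff distance when (1) holds.

By a *path* in $W$ we mean a $1$-Lipschitz map $\gamma:\mathbb R\to W$ that vanishes on $(-\infty,0]$ and is piecewise affine with finitely many pieces.

**Definition 2.4.** A *code* in $X$ for a family $\Gamma$ of paths is a map $\Phi:\Gamma\times[0,\infty)\to X$ such that, for some constant $K$ and all $\gamma,\tilde\gamma\in\Gamma$ and $s,t\ge0$:

(C1) $\Phi(\gamma,t)=\Phi(\tilde\gamma,t)$ whenever $\gamma=\tilde\gamma$ on $[0,t]$;

(C2) $\|\Phi(\gamma,t)-\Phi(\gamma,s)\|\le K|t-s|$;

(C3) $\|\gamma(t)-\tilde\gamma(t)\|\le K\|\Phi(\gamma,t)-\Phi(\tilde\gamma,t)\|$.

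Passing through a tree of paths is a known way of producing Lipschitz quotients (see [7]). A code need not embed this tree. It only has to separate the endpoints of the paths.

**Proposition 2.5.** *Let $W$ be separable, and assume that every countable family of paths in $W$ has a code in the Banach space $X$. Then $W$ is a Lipschitz quotient of a closed subset of $\mathbb R\oplus X$.*

*Proof.* Let $D\subset W$ be countable and dense, with $0\in D$. Let $\Gamma$ consist of the paths that traverse a finite polygonal line with vertices in $D$ at unit speed, starting at time $0$, and then stay at its endpoint. Let $T_\gamma$ be the length of $\gamma$, let $\Phi$ be a code for $\Gamma$, and put

$$z(\gamma):=\big(T_\gamma,\Phi(\gamma,T_\gamma)\big),\qquad H(z(\gamma)):=\gamma(T_\gamma).$$

By (C2) and (C3),

$$\|\gamma(T_\gamma)-\tilde\gamma(T_{\tilde\gamma})\|\le(1+K^2)|T_\gamma-T_{\tilde\gamma}|+K\|\Phi(\gamma,T_\gamma)-\Phi(\tilde\gamma,T_{\tilde\gamma})\|.$$

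Hence $H$ is well defined and Lipschitz. It extends to the closure $Q$ of $z(\Gamma)$.

By (C1) and (C2), appending a segment of length $h$ to $\gamma$ moves $z(\gamma)$ by at most $(1+K)h$. Given $x=z(\gamma)$, $w\in W$ and $\varepsilon>0$, choose $w_i\in D$ with

$$w_0=H(x),\qquad w_i\to w,\qquad \sum_i\|w_{i+1}-w_i\|\le\|H(x)-w\|+\varepsilon .$$

Appending the segments $[w_i,w_{i+1}]$ one after another gives a Cauchy sequence in $Q$. Its limit belongs to $H^{-1}(w)$ and lies within $(1+K)(\|H(x)-w\|+\varepsilon)$ of $x$. This proves (1) on $z(\Gamma)$, and hence on $Q$ by continuity. ■

A *dyadic interval* is an interval $I=[a,a+d)$ with $d=2^k$, $k\in\mathbb Z$, and $a\in d\mathbb Z$. We associate with it two intervals lying to its left,

$$I^-:=[a-d,a),\qquad I^*:=[a-8d,a].$$

Sums over intervals run over dyadic intervals unless stated otherwise, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$. For $f:\mathbb R\to W$ and a bounded interval $R$, set

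$$\omega_f(R):=\inf\Big\{\sup_{s\in R}\|f(s)-\ell(s)\|\ :\ \ell:\mathbb R\to W\text{ affine}\Big\}.$$

For a path $\gamma$, let $v_R$ be the mean of $\gamma'$ over $R$, and let $\beta_I:=\omega_\gamma(I^*)/|I|$. The two halves of $R$ are denoted by $R'$ and $R''$. The letter $C$ stands for varying constants that depend only on the exponents and on $\kappa$.

## 3. Uniformly convex ranges of constraints in $\ell_p$

**Theorem 3.1.** *Let $2\le q<p<\infty$, and let $W$ be a separable $q$-uniformly convex Banach space. Then there are a closed set $Q\subset\ell_p$, a map $H:Q\to W$ and a number $\varepsilon>0$ with the following properties.*

(a) *$H$ is a Lipschitz quotient map.*

(b) *For every two-dimensional subspace $V\subset W$, every affine map $g:V\to\ell_p$, every $w\in W$ and every $\rho>0$,*

$$\sup_{u\in V,\ \|u\|\le\rho}\operatorname{dist}\big(g(u),H^{-1}(w+u)\big)\ge\varepsilon\rho .$$

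The proof rests on three lemmas. The first is a version of the square function estimate of Jones [8]; see [1] for related estimates in uniformly convex spaces. We include the short argument, which combines the martingale inequality of [16] with the standard use of two dyadic grids.

**Lemma 3.2.** *Let $W$ be $q$-uniformly convex. There is a constant $C_1>0$ such that, for every path and every dyadic interval $J$,*

$$\sum_{I\subset J}\beta_I^q\,|I|\le C_1|J|.$$

*Proof.* For an arbitrary bounded interval $R$, let $\mathcal G_j(R)$ be its partition into $2^j$ equal intervals, and let $\mathcal G(R):=\bigcup_{j\ge0}\mathcal G_j(R)$. Put $\delta_R:=\|v_{R'}-v_{R''}\|/2$. By (2),

$$\kappa\,\delta_R^q|R|\le|R'|\,\|v_{R'}\|^q+|R''|\,\|v_{R''}\|^q-|R|\,\|v_R\|^q .$$

All the means have norm at most $1$. Telescoping therefore gives $\sum_{P\in\mathcal G(R_0)}\delta_P^q|P|\le|R_0|/\kappa$ for every interval $R_0$.

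Comparing successive piecewise affine interpolants of $\gamma$ on $R$, we get

$$\frac{\omega_\gamma(R)}{|R|}\le\sum_{j\ge0}2^{-j}\max_{P\in\mathcal G_j(R)}\delta_P .$$

Write $2^{-j}=2^{-j/4}2^{-3j/4}$ and apply Hölder's inequality. Since $q\ge2$,

$$\Big(\frac{\omega_\gamma(R)}{|R|}\Big)^q|R|\le C\sum_{j\ge0}2^{-j/2}\sum_{P\in\mathcal G_j(R)}\delta_P^q|P| .$$

Summing over $R$ yields

$$\sum_{R\in\mathcal G(R_0)}\Big(\frac{\omega_\gamma(R)}{|R|}\Big)^q|R|\le C|R_0|. \tag{3}$$

Besides the dyadic grid, consider the grid of intervals $2^k\big([0,1)+n+(-1)^k/3\big)$, $k,n\in\mathbb Z$. It is also closed under halving. Distinct endpoints of intervals of length $2^k$ from the two grids are at least $2^k/3$ apart. Hence each $I^*$ lies in an interval $R(I)$ of length $32|I|$ from one of the grids.

We have $\beta_I\le32\,\omega_\gamma(R(I))/|R(I)|$, and each interval arises as $R(I)$ at most $32$ times. For $I\subset J$, the interval $R(I)$ belongs to $\mathcal G(R_0)$, where $R_0$ is one of the at most four grid intervals of length $32|J|$ that meet $J$. The assertion now follows from (3). ■

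The next lemma records each number $\beta_I$ in a coordinate that is labelled by the past of the path. Giving new coordinates to new branches is familiar from embeddings of trees [10, 12]. The sets $E_I$ below are a variant of the passage from Carleson families to sparse families (see [11]), chosen so that they do not depend on the future.

**Lemma 3.3.** *Let $W$ be $q$-uniformly convex, let $q\le p<\infty$, and let $\Gamma$ be a countable family of paths in $W$. There is a map $\Phi_0:\Gamma\times[0,\infty)\to\ell_p$ with nonnegative coordinates that satisfies* (C1), (C2) *and the following property.*

*Let $\mu=\mu(\gamma,\tilde\gamma,t)\ge0$ be the supremum of those coordinates of either of the vectors $\Phi_0(\gamma,t)$, $\Phi_0(\tilde\gamma,t)$ at which the other vector vanishes. If $I=[a,a+d)$ is dyadic, $a+d\le t$, and $\gamma$, $\tilde\gamma$ do not coincide on $(-\infty,a]$, then*

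$$\max\{\omega_\gamma(I^*),\omega_{\tilde\gamma}(I^*)\}\le d\,(2\mu/d)^{p/q}. \tag{4}$$

Observe that $\mu(\gamma,\tilde\gamma,t)\le\|\Phi_0(\gamma,t)-\Phi_0(\tilde\gamma,t)\|$.

*Proof.* For $\gamma\in\Gamma$ and a dyadic interval $I$, put

$$E_I:=\Big\{s\in I:\ \sum_{P:\ s\in P\subset I}\beta_P^q\le2C_1\Big\}.$$

Lemma 3.2 and Chebyshev's inequality give $|E_I|\ge|I|/2$. Moreover,

$$\sum_I\beta_I^q\,\mathbf 1_{E_I}(s)\le2C_1\qquad\text{for every }s. \tag{5}$$

Indeed, finitely many intervals $I$ with $s\in E_I$ are nested, and the definition of $E_I$ for the largest of them bounds their total contribution.

Index the unit vectors of $\ell_p$ by the countably many pairs $(I,\gamma|_{(-\infty,a]})$, where $I=[a,a+d)$ is dyadic and $\gamma\in\Gamma$. Denote the corresponding vector by $e(I,\gamma)$, and define

$$\Phi_0(\gamma,t):=\sum_I\beta_I^{q/p}\,\big|E_I\cap[0,t]\big|\;e(I,\gamma).$$

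For $0\le s\le t$, inequality (5) gives

$$\sum_I\beta_I^q\,|E_I\cap[s,t]|^p\le(t-s)^{p-1}\sum_I\beta_I^q\,|E_I\cap[s,t]|\le2C_1(t-s)^p .$$

Thus $\Phi_0$ takes values in $\ell_p$ and satisfies (C2). If $s\in P$, then $\beta_P$ and $e(P,\gamma)$ depend only on $\gamma|_{(-\infty,s]}$. This gives (C1).

In the situation of (4), we have $I\subset[0,t]$ and $e(I,\gamma)\ne e(I,\tilde\gamma)$. At the coordinate $e(I,\gamma)$, the vector $\Phi_0(\tilde\gamma,t)$ vanishes, while $\Phi_0(\gamma,t)$ is at least $\beta_I^{q/p}d/2$. This proves (4) for $\gamma$, and the same argument applies to $\tilde\gamma$. ■

**Lemma 3.4.** *Let $f:\mathbb R\to W$ be $2$-Lipschitz and let $t\in\mathbb R$. For $k\in\mathbb Z$, put $T_k:=[t-2^{k+3},t-2^{k+1}]$ and $\varepsilon_k:=\omega_f(T_k)$. Let $\lambda_k$ be the affine map that agrees with $f$ at the endpoints of $T_k$. Then:*

(a) $\|f(t)-\lambda_k(t)\|\le2^{k+3}$.

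(b) $\|\lambda_{k+1}-\lambda_k\|\le6(\varepsilon_k+\varepsilon_{k+1})$ *on* $[t-2^{k+3},t]$.

(c) *There is a dyadic interval $I=[a,a+2^k)$ with $t-2^{k+1}<a\le t-2^k$, and $T_k\subset I^*$.*

*Proof.* The map $f-\lambda_k$ is $4$-Lipschitz and vanishes at $t-2^{k+1}$, which gives (a).

On $T_k$ we have $\|f-\lambda_k\|\le2\varepsilon_k$. Hence $\|\lambda_{k+1}-\lambda_k\|\le2(\varepsilon_k+\varepsilon_{k+1})$ on $T_k\cap T_{k+1}$, which is the left half of $[t-2^{k+3},t]$. An affine map bounded by $M$ on one half of an interval is bounded by $3M$ on the whole interval. This gives (b).

For (c), take the multiple $a$ of $2^k$ in $(t-2^{k+1},t-2^k]$. ■

*Proof of Theorem 3.1.* (a) We show that $\Phi_0$ is a code. Fix $\gamma,\tilde\gamma\in\Gamma$ and $t\ge0$, put $\mu:=\mu(\gamma,\tilde\gamma,t)$, and apply Lemma 3.4 to $f:=\gamma-\tilde\gamma$. For every $k$,

$$\varepsilon_k\le2^{k+1}\big(2\mu/2^k\big)^{p/q}.$$

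To see this, take $I=[a,a+2^k)$ from Lemma 3.4(c). Either $f=0$ on $(-\infty,a]$, in which case $\varepsilon_k=0$, or (4) applies.

For large $k$ we have $T_k\subset(-\infty,0]$, so that $\lambda_k=0$. Lemma 3.4 therefore gives, for every $k_0\in\mathbb Z$,

$$\|f(t)\|\le2^{k_0+3}+12\sum_{k\ge k_0}\varepsilon_k .$$

Because $p>q$, the bounds for $\varepsilon_k$ decrease geometrically. If $\mu>0$, choose $k_0$ with $\mu\le2^{k_0}<2\mu$. If $\mu=0$, let $k_0\to-\infty$. In both cases,

$$\|\gamma(t)-\tilde\gamma(t)\|\le C\,\mu(\gamma,\tilde\gamma,t). \tag{6}$$

This proves (C3). Proposition 2.5 now provides $Q\subset\mathbb R\oplus_p\ell_p=\ell_p$ and $H$.

(b) We keep the notation from the proof of Proposition 2.5. Suppose that the supremum is less than $\varepsilon\rho$. The $\mathbb R$-component of $g$ is a scalar affine function on $V$, so it is constant along some unit vector $u\in V$. Put $u_i:=(i\rho/3)u$ for $i=0,1,2,3$. Since $z(\Gamma)$ is dense in $Q$, there are $\gamma_i\in\Gamma$ with

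$$\|z(\gamma_i)-g(u_i)\|<\varepsilon\rho,\qquad\|\gamma_i(T_{\gamma_i})-w-u_i\|<\varepsilon\rho .$$

The four lengths $T_{\gamma_i}$ lie within $2\varepsilon\rho$ of their minimum $t$. By (C2), the vectors $y_i:=\Phi_0(\gamma_i,t)$ therefore satisfy

$$\|y_0-2y_1+y_2\|\le C\varepsilon\rho,\qquad\|y_1-2y_2+y_3\|\le C\varepsilon\rho .$$

All their coordinates are nonnegative. Consequently $y_2\le C\varepsilon\rho$ wherever $y_1$ vanishes, and $y_1\le C\varepsilon\rho$ wherever $y_2$ vanishes. By (6),

$$\rho/3-6\varepsilon\rho\le\|\gamma_1(t)-\gamma_2(t)\|\le C\varepsilon\rho .$$

This is impossible if $\varepsilon$ is small enough. ■

Together with Remark 2.2 and Theorem 2.3, Theorem 3.1 gives the following characterization.

**Corollary 3.5.** *A separable Banach space $W$ is superreflexive if and only if it is a Lipschitz quotient of a closed subset of $\ell_p$ for some $1<p<\infty$. In that case, the infimum of the admissible exponents $p\ge2$ equals the infimum of the $q$ for which $W$ is $q$-uniformly convex.*

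## 4. Non-Hilbertian ranges of constraints in a Hilbert space

Theorem 3.1 says nothing about subsets of a Hilbert space, because $q\ge2$. When $p=q$, the bounds for $\varepsilon_k$ in its proof are no longer summable. For $L_r$ we overcome this with a second family of coordinates, in which small displacements from different scales add up linearly.

**Theorem 4.1.** *For every $1<r<2$, the space $L_r$ is a Lipschitz quotient of a closed subset of $\ell_2$.*

We first reduce the problem to increasing paths. Let $\Omega$ be the disjoint union of two copies of $[0,1]$. For a path $\gamma$ in $L_r$, put

$$\hat\gamma(t):=\int_0^t\big(\gamma'(s)_+,\gamma'(s)_-\big)\,ds\in L_r(\Omega).$$

Then $\hat\gamma$ is a path with $\hat\gamma'\ge0$, and $\hat\gamma|_{[0,t]}$ depends only on $\gamma|_{[0,t]}$. Moreover, $\gamma(t)$ is the image of $\hat\gamma(t)$ under a fixed bounded linear operator. By Proposition 2.5, it is therefore enough to find a code in a separable Hilbert space for each countable family $\Gamma$ of paths in $L_r(\Omega)$ with $\gamma'\ge0$. Until Theorem 4.1 is proved, all paths are of this kind. Suprema, minima and absolute values of functions are taken pointwise.

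Let $\mathcal H:=L_2(\Omega\times\mathbb Z)$, with counting measure on $\mathbb Z$. For $0\le v\in L_r(\Omega)$, define

$$A(v)(\xi,j):=2^{j(r/2-1)}\min\{v(\xi),2^j\}.$$

Since $0<r<2$, summing two geometric series gives $\|A(v)\|_{\mathcal H}^2\le C\|v\|_r^r$. For a path $\gamma$ and a dyadic interval $P$, put

$$c(P):=A(v_P)-\tfrac12\big(A(v_{P'})+A(v_{P''})\big).$$

We have $\|c(P)\|\le C$, and $c(P)\ge0$ by concavity. Also, $c(P)=0$ unless the interior of $P$ contains one of the finitely many corners of $\gamma$. Telescoping gives, for every dyadic interval $R$,

$$\int_RA(\gamma'(s))\,ds+\sum_{P\subset R}|P|\,c(P)=|R|\,A(v_R). \tag{7}$$

The series converges absolutely in $\mathcal H$. It also converges pointwise, once nonnegative representatives of the finitely many values of $\gamma'$ are fixed.

For a dyadic interval $I$ of length $2^k$ and $s\in I$, define

$$S_I(s):=\sum_{P:\ s\in P\subset I}c(P^-),\qquad M_I(s):=\sup_{j\le k+1}2^{-j}\big(\gamma(s)-\gamma(s-2^j)\big).$$

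Both depend only on $\gamma|_{(-\infty,s]}$.

**Lemma 4.2.** *There is a constant $C_2>0$, depending only on $r$, such that*

$$\int_I\big(\|S_I(s)\|_{\mathcal H}^2+\|M_I(s)\|_r^r\big)\,ds\le C_2|I| .$$

*Proof.* Fix $(\xi,j)$, and write $m:=2^j$, $v(s):=\gamma'(s)(\xi)$ and $b(P):=m^{1-r/2}c(P)(\xi,j)\ge0$. Since $v\ge0$, identity (7) gives

$$\sum_{P\subset R}|P|\,b(P)=|R|\min\{v_R(\xi),m\}-\int_R\min\{v,m\}\le\min\Big\{m|R|,\ \int_R(v-m)_+\Big\}.$$

If $P\subset R$ are dyadic, then $P^-$ is contained in $R^-$ or in $R$. We expand the square and use the two bounds in turn:

$$\begin{aligned}\int_I\Big(\sum_{P:\ s\in P\subset I}b(P^-)\Big)^2ds&\le2\sum_{R\subset I}b(R^-)\sum_{P\subset R}|P|\,b(P^-)\\&\le4m\sum_{R\subset I}|R|\,b(R^-)\le4m\int_{I^-\cup I}(v-m)_+ .\end{aligned}$$

Multiply by $m^{r-2}$, sum over $j$, and integrate over $\xi$. Since $r>1$, we have $\sum_j2^{j(r-1)}(v-2^j)_+\le Cv^r$. Therefore

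$$\int_I\|S_I(s)\|^2\,ds\le C\int_{I^-\cup I}\|\gamma'(s)\|_r^r\,ds\le C|I|.$$

For $I=[a,a+d)$, the function $s\mapsto M_I(s)(\xi)$ is dominated on $I$ by the uncentered Hardy-Littlewood maximal function of $v\mathbf 1_{[a-2d,a+d]}$. The scalar maximal theorem in $L_r(\mathbb R)$, followed by integration over $\xi$, gives $\int_I\|M_I(s)\|_r^r\,ds\le C|I|$. ■

By Lemma 4.2, the set

$$F_I:=\{s\in I:\ \|S_I(s)\|^2+\|M_I(s)\|_r^r\le2C_2\}$$

has measure at least $|I|/2$. Its initial part

$$G_I:=\{s\in F_I:\ |F_I\cap(-\infty,s]|\le|I|/2\}$$

has measure exactly $|I|/2$. We define

$$\Phi_1(\gamma,t):=\int_0^tA(\gamma'(s))\,ds+2\sum_I\big|G_I\cap[0,t]\big|\;c(I^-). \tag{8}$$

In other words, the correction $|P|c(P)$ from (7) is added during the interval that follows $P$. A nonzero term in (8) has $I^-\subset[0,t]$, and the number of nonzero terms of each length is at most the number of corners of $\gamma$. The series thus converges absolutely.

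**Lemma 4.3.** *The map $\Phi_1:\Gamma\times[0,\infty)\to\mathcal H$ satisfies* (C1), *term by term, and* (C2).

*Proof.* For $s\in I$, the vector $c(I^-)$ and the membership of $s$ in $G_I$ are determined by $\gamma|_{(-\infty,s]}$. This gives (C1).

Fix $s$, and consider finitely many intervals $I$ with $s\in G_I$. Let $J$ be the largest of them. The sum of the corresponding vectors $c(I^-)$ lies between $0$ and $S_J(s)$, so its norm is at most $(2C_2)^{1/2}$. Integrating in $s$ shows that every finite partial sum of the series in (8) is Lipschitz in $t$, with a uniform constant. Since $\|A(\gamma')\|\le C$, (C2) follows. ■

*Proof of Theorem 4.1.* Let $\Phi_0$ be given by Lemma 3.3 with $p=q=2$, and put $\Phi:=(\Phi_0,\Phi_1)$, with values in $\ell_2\oplus_2\mathcal H$. Only (C3) remains to be proved.

Fix $\gamma,\tilde\gamma\in\Gamma$ and $t>0$. We may assume that the paths do not coincide on $[0,t]$. Let $t_0\in[0,t)$ be the largest time up to which they coincide. Take any $\mu>\|\Phi(\gamma,t)-\Phi(\tilde\gamma,t)\|$, and define integers $k_0$ and $k_1$ by

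$$\mu\le2^{k_0}<2\mu,\qquad2^{k_1+1}\le t-t_0<2^{k_1+2}.$$

Let $I_k$ be the dyadic interval of length $2^k$ that contains $t$. Call $k$ *active* if $k>k_1+2$, $2^k\le t$, and $G_{I_k}$ meets $(t_0,t]$ for at least one of the two paths. Let $k_2$ be the largest active integer. If there is none, let $k_2:=k_1+2$. Finally, put

$$u_k:=2^{-k}\big(\gamma(t)-\gamma(t-2^{k+1})\big)\ge0,$$

and define $\tilde u_k$ in the same way from $\tilde\gamma$. These functions have norm at most $2$.

*Step 1: a common majorant.* We claim that

$$\Big\|\sup_{k_0\le k\le k_2}\max\{u_k,\tilde u_k\}\Big\|_r\le C, \tag{9}$$

where an empty supremum is $0$.

Consider first the range $k_0\le k\le k_1$, and apply Lemma 3.4 to $f=\gamma$. The interval in part (c) has $a>t-2^{k+1}\ge t_0$. Hence (4) applies and gives $\varepsilon_k\le2\mu$. By parts (a) and (b),

$$\|\gamma(t)-\lambda_k(t)\|\le2^{k_0+3}+24\mu(k-k_0)\qquad(k_0\le k\le k_1),$$

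and the slopes satisfy

$$\|\lambda_{k+1}'-\lambda_k'\|\le6\mu\,2^{-k}\qquad(k_0\le k<k_1).$$

Since $u_k=2\lambda_k'+2^{-k}(\gamma(t)-\lambda_k(t))$, all the $u_k$ in this range are dominated by

$$2|\lambda_{k_0}'|+2\sum_{k_0\le k<k_1}|\lambda_{k+1}'-\lambda_k'|+\sum_{k_0\le k\le k_1}2^{-k}|\gamma(t)-\lambda_k(t)| .$$

This function has norm at most $C$, because $\mu\le2^{k_0}$. The same argument applies to $\tilde u_k$.

Now consider the range $k_1<k\le k_2$. If $k_2=k_1+2$, it contains only two integers, and there is nothing to prove. Otherwise we may assume, by symmetry, that there is a point $s\in G_{I_{k_2}}\cap(t_0,t]$ for the path $\gamma$. Then $M:=M_{I_{k_2}}(s)$ has norm at most $C$. For $k$ in this range,

$$s-2^{k+1}\le t-2^{k+1}<t_0<s .$$

As $\gamma$ is increasing, it follows that $\gamma(t_0)-\gamma(t-2^{k+1})\le2^{k+1}M$. The two paths agree up to $t_0$, so

$$u_k\le2M+2^{-k_1}\big(\gamma(t)-\gamma(t_0)\big),\qquad\tilde u_k\le2M+2^{-k_1}\big(\tilde\gamma(t)-\tilde\gamma(t_0)\big).$$

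The right-hand sides do not depend on $k$ and have norm at most $C$. This proves (9).

*Step 2: long intervals cancel.* Let $I=[a,a+2^k)$ with $k>k_2$, so that $2^k>t-t_0$. We check that its term in (8) is the same for both paths.

* If $a>t$ or $a\le0$, the term is zero.
* If $0<a$ and $a+2^k\le t$, the term equals $|I|c(I^-)$. Here $a<t_0$, so $c(I^-)$ is the same for both paths.
* In the remaining case, $I=I_k$ and $2^k\le t$. Since $k$ is not active, the term has the same value at $t$ as at $t_0$, for either path. The two values at $t_0$ agree by Lemma 4.3.

Let $\Psi$ and $\tilde\Psi$ be obtained from $\Phi_1(\gamma,t)$ and $\Phi_1(\tilde\gamma,t)$ by deleting all terms with $|I|>2^{k_2}$. We have shown that

$$\|\Psi-\tilde\Psi\|=\|\Phi_1(\gamma,t)-\Phi_1(\tilde\gamma,t)\|\le\mu . \tag{10}$$

*Step 3: a formula for $\Psi$.* Consider the dyadic intervals of length at most $2^{k_2}$ that are contained in $[0,t)$. The maximal ones form a partition $\mathcal P$ of $[0,t)$. A member of length $2^k<2^{k_2}$ equals $I_k^-$. A member of length $2^{k_2}$ either equals $I_{k_2}^-$ or ends no later than $t-2^{k_2}<t_0$. We call the members of this last kind *old*.

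If $P\subset[0,t)$ and $|P|\le2^{k_2}$, then $c(P)$ occurs in $\Psi$ with coefficient $|P|$, except possibly when $P$ is one of the intervals $I_k^-$. No other interval contributes. Applying (7) to each member of $\mathcal P$, we obtain numbers $\theta_k\in[0,1]$ with

$$\Psi=\sum_{R\in\mathcal P}|R|\,A(v_R)-\sum_{k\le k_2}\theta_k2^k\,c(I_k^-). \tag{11}$$

*Step 4: recovering the path.* We use a change of density, in the spirit of [13]. Let $m(\xi)=2^{j(\xi)}$ be the least power of $2$ such that

$$m(\xi)\ge1+2\sup_{k_0\le k\le k_2}\max\{u_k(\xi),\tilde u_k(\xi)\}.$$

By (9), $\|m\|_r\le C$. Define a linear operator $\Pi:\mathcal H\to L_r(\Omega)$ by

$$(\Pi y)(\xi):=m(\xi)^{1-r/2}\,y(\xi,j(\xi)).$$

Hölder's inequality gives $\|\Pi\|\le\|m\|_r^{1-r/2}\le C$. Moreover, $\Pi A(v)=\min\{v,m\}$ for all $v\ge0$. Since $\gamma(t)=\sum_{R\in\mathcal P}|R|v_R$, formula (11) yields

$$\gamma(t)-\Pi\Psi=\sum_{R\in\mathcal P}|R|\,(v_R-m)_++\sum_{k\le k_2}\theta_k2^k\,\Pi c(I_k^-). \tag{12}$$

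Let $k_0\le k\le k_2$. We have $I_k^-\subset[t-2^{k+1},t]$ and $\gamma'\ge0$. Hence the means of $\gamma'$ over $I_k^-$ and over its two halves are at most $2u_k\le m$. Thus $\Pi A$ fixes these three means, and the terms of (12) that belong to $I_k^-$ vanish.

The terms that belong to the intervals $I_k^-$ with $k<k_0$ have total norm at most $C2^{k_0}\le C\mu$. All other terms come from old intervals.

The same statements hold for $\tilde\gamma$, with the same $\mathcal P$ and $\Pi$, and the old terms are identical for the two paths. Subtracting the two versions of (12) and using (10), we conclude that

$$\|\gamma(t)-\tilde\gamma(t)\|_r\le\|\Pi\|\,\|\Psi-\tilde\Psi\|+C\mu\le C\mu .$$

Letting $\mu$ decrease to $\|\Phi(\gamma,t)-\Phi(\tilde\gamma,t)\|$ gives (C3). ■

We can now describe the situation for Lebesgue spaces.

**Corollary 4.4.** *Let $1<p<\infty$ and $1\le r<\infty$. Then $L_r$ is a Lipschitz quotient of a subset of $L_p$ if and only if $1<r\le\max\{p,2\}$. The subset can be chosen closed.*

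*Proof.* Necessity follows from Theorem 2.3 and Remark 2.2. For sufficiency, recall that $L_p$ contains isometric copies of $\ell_2$ and $\ell_p$. The cases $r=2$ and $r=p$ are then immediate. Theorem 4.1 covers $1<r<2$, and Theorem 3.1 covers $2<r<p$. ■

For $r$ between $p$ and $2$, the space $L_r$ is classically a linear subspace or a linear quotient of $L_p$. The new range is $1<r<\min\{p,2\}$. There, Rademacher type prevents $L_r$ from being a linear quotient of a subspace of $L_p$.

Finally, we return to the derivatives of the equality constraints.

**Corollary 4.5.** *Let $H:Q\to W$ be as specified below, let $x\in Q$ be arbitrary, and put $w:=H(x)$. Let $N$ be any convex cone contained in the graph of $D_lH^{-1}(w,x)$.*

(a) *If $H$ is the map of Theorem 3.1, then the projection of $N$ to $W$ lies in a line.*

(b) *If $H$ is the map of Theorem 4.1, then the projection of $N$ to $W=L_r$ is not all of $L_r$.*

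*Proof.* (a) Suppose that $(u_1,x_1),(u_2,x_2)\in N$ with $u_1,u_2$ linearly independent. Let $V$ be their span, and let $B:V\to\ell_p$ be the linear map with $Bu_i=x_i$. By convexity, $(u,Bu)\in N$ for all $u$ in some closed ball $U\subset V$ with center $u_1+u_2$ and radius $\rho>0$.

The functions

$$u\mapsto t^{-1}\operatorname{dist}\big(x+tBu,H^{-1}(w+tu)\big),\qquad t>0,$$

have a common Lipschitz constant by (1). As $t\downarrow0$ they tend to $0$ pointwise on $U$, and hence uniformly. This contradicts Theorem 3.1(b), applied at the point $w+t(u_1+u_2)$ with radius $t\rho$.

(b) The definition of $D_l$ gives $\|u-\tilde u\|\le\operatorname{Lip}(H)\|x'-\tilde x'\|$ for all $(u,x'),(\tilde u,\tilde x')\in N$. Thus the linear space $N-N$ defines a bounded linear map $x'\mapsto u$ from a subspace of $\ell_2$ into $L_r$. This map extends to $\ell_2$. If it were surjective, $L_r$ would be isomorphic to a Hilbert space, which is false. ■

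**Example 4.6.** Take $W=\mathbb R^2$ and $2<p<\infty$ in Theorem 3.1. We obtain a closed set $Q\subset\ell_p$ and two real Lipschitz functions $h_1,h_2$ such that the system

$$x\in Q,\qquad h_1(x)=w_1,\qquad h_2(x)=w_2$$

satisfies (1) for all right-hand sides. By Corollary 4.5(a), at no point does the lower Dini derivative of its solution map contain a convex process whose domain has two independent directions.

## 5. Concluding Remarks

On an arbitrary closed subset of $\ell_p$, $2\le p<\infty$, the Lyusternik estimate for a Lipschitz map need not come from a surjective linearization. A multiplier rule that uses the metric regularity of the equality constraints in these spaces therefore cannot obtain a surjective convex lower Dini linearization from regularity alone.

The abstract constraint $x\in Q$ is essential in Theorem 4.1. By Ball's extension theorem [2], every Lipschitz map from a subset of a Hilbert space into $L_r$, $1<r\le2$, has a Lipschitz extension to the whole space. Our map $H$ can thus be defined on all of $\ell_2$. By [4], however, no such extension satisfies (1) on all of $\ell_2$.

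We do not know whether every separable $p$-uniformly convex space is a Lipschitz quotient of a subset of $L_p$, even for $p=2$. Theorem 3.1 gives this with $L_{p'}$ in place of $L_p$ for every finite $p'>p$. Theorem 4.1 gives it for $p=2$ and $W=L_r$, $1<r<2$, but its proof uses the lattice structure of $L_r$.
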